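\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\def\cX{\mathcal X}
\def\cH{\mathcal H}
\def\cP{\mathcal P}
\def\Fs{\mathcal F^{\star}}
\def\NN{\mathcal{NN}}
\def\tR{\widetilde{\mathcal R}}
\def\tE{\widetilde{\mathcal E}}
\def\R{\mathbb R}
\def\E{\mathbb E}
\def\one{\mathbf 1}
\def\bs{\boldsymbol s}
\def\eps{\varepsilon}
\def\of{\overline f}
\def\uf{\underline f}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\sd}{sd}
\DeclareMathOperator*{\esssup}{ess\,sup}

\title{Adversarial Regression Targets Are Almost Never Smooth,\\ yet Can Be Estimated at Smooth Rates}
\author{Claude}
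\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Error bounds for nonparametric adversarial training have been derived by placing the minimizer of the adversarial risk in a H\"older class. We ask whether smooth data actually place it there. For the quadratic loss with nondegenerate noise, they almost never do. Fix the dimension, an $\ell_q$ attack and its level. After an arbitrarily small smooth random perturbation of the regression function, with probability one the minimizers are either constant or not continuously differentiable. In the second case, their uniform distance from the H\"older ball of order $\alpha>1$ and radius $M$ has exact order $M^{-1/(\alpha-1)}$. This loss of smoothness has no statistical cost. If the data distribution is $\beta$-smooth, the minimizers can be estimated in the supremum norm at the rate $(\log n/n)^{\beta/(2\beta+d)}$, simultaneously over attack norms and levels. The rate is minimax for $\ell_\infty$ attacks below a fixed level, and norm-constrained ReLU networks attain it when they are adversarially trained on a smoothed distribution.
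\end{abstract}

\section{Introduction}

Adversarial training fits a predictor to the worst perturbation of each input \citep{madry}. This changes the function being estimated. Least squares aims at the regression function $f_0(x)=\E[Y\mid X=x]$, whereas its adversarial version aims at a minimizer of the population adversarial risk. We call such a minimizer an \emph{adversarial target}. It solves a nonlocal variational problem and in general has no closed form.

\citet{liu} brought approximation error into the analysis of adversarial training. They let the target lie outside the network class and model it as an element of a H\"older ball $\cH^\alpha$ with $\alpha\ge1$. Formally, they minimize the adversarial risk over that ball. Their rates improve as $\alpha$ grows. However, the distribution and the attack already determine the target, so its smoothness cannot be postulated separately. This leads to two questions. Is the H\"older model for the target correctly specified when the data are smooth? If it is not, can the smoothness of the data still be used?

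We answer both questions for the quadratic loss. Write $r_n=(\log n/n)^{\beta/(2\beta+d)}$, where $d$ is the input dimension and $\beta\ge 1$ is the smoothness of the data. The contributions are as follows.
\begin{itemize}
\item The H\"older model is almost surely misspecified for every $\alpha>1$ and every radius, unless the attack is strong enough to make the target constant. This holds even for Gaussian noise, a uniform design and an infinitely differentiable $f_0$. We find the exact order of the misspecification error in the supremum norm.
\item The targets can nevertheless be estimated in the supremum norm at the rate $r_n$, with no term depending on the attack level. For $\beta>1$ this is faster than the rate for Lipschitz functions, although the targets are typically no better than Lipschitz. We prove a matching lower bound for $\ell_\infty$ attacks.
\item Both results rest on a stability inequality in the supremum norm. It holds for real-valued responses, for which the adversarial risk is not submodular and the usual comparison argument is unavailable.
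\end{itemize}

Table~\ref{tab} places the estimation result next to earlier ones. The rows concern different targets and assumptions. In particular, we require the design density to be smooth.

\begin{table}[ht]
\centering\small
\caption{Bounds for regression under an attack of level $\eps$. Logarithms are omitted in the first row.}\label{tab}
\begin{tabular}{llll}
\toprule
 & Compared with & Criterion & Bound\\
\midrule
\citet{liu} & $\cH^\alpha$ and the networks & excess risk & $n^{-\frac{2\alpha}{2d+5\alpha}}+n^{\frac{d+1}{2d+5\alpha}}\eps$\\
\citet{py25} & $f_0$ & adversarial sup norm & $r_n+\eps$\\
This paper & adversarial targets & sup norm & $r_n$\\
This paper & adversarial targets & excess risk & $r_n^2$\\
\bottomrule
\end{tabular}
\end{table}

Section~\ref{s:setup} sets up the problem and describes the set of targets. Section~\ref{s:main} states the main results, and Section~\ref{s:ex} gives examples. Sections~\ref{s:rel} and~\ref{s:con} discuss earlier work and open problems. All proofs are in the appendices.

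\subsection*{Notation}
We write $a\lesssim a'$ if $a\le Ca'$, and $a\asymp a'$ if also $a'\lesssim a$. Unless stated otherwise, $C$ depends only on $d$ and the constants $\beta,b,\tau,A$ introduced below. Lipschitz constants refer to the norm $\|\cdot\|_\infty$ on $\R^d$, and $\dist$ is the distance between functions, or sets of functions, in the supremum norm. For $\alpha>0$ and $k=\lceil\alpha\rceil-1$, the ball $\cH^\alpha$ consists of the restrictions to $[0,1]^d$ of functions on $\R^d$ whose partial derivatives of order at most $k$ are bounded by one, and whose derivatives of order $k$ are $(\alpha-k)$-H\"older with constant one. We put $M\cH^\alpha=\{Mf:f\in\cH^\alpha\}$.

\section{Problem setup}\label{s:setup}

\subsection{Adversarial risk}
Let $\cX=[0,1]^d$, $q\in[1,\infty]$ and $0<\eps\le1$. The attack set at $x$ is $B(x)=\{x'\in\cX:\|x'-x\|_q\le\eps\}$. For $(X,Y)\sim P$ on $\cX\times\R$ and a bounded Borel function $f$, define
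\[
\tR_P(f)=\E\sup_{x'\in B(X)}(f(x')-Y)^2,\qquad \tE_P(f)=\tR_P(f)-\inf_{f'}\tR_P(f').
\]
The infimum is over \emph{all} bounded Borel functions. The set of adversarial targets is $\Fs_P=\{f:\tE_P(f)=0\}$. We suppress the dependence on $\eps$ and $q$.

\subsection{Assumptions on the distribution}
We suppose that $P(dx,dy)=\mu_x(dy)\,dx$, so that $\mu_x$ is the conditional law of $Y$ multiplied by the design density. Fix $b\in(0,1)$, $\tau>0$ and $A\ge1$.

\begin{assumption}\label{a1}
For every $x$, we have $|f_0(x)|\le b$ and $\int e^{|y|}\mu_x(dy)\le A$. The measure $\mu_x$ gives mass at least $\tau$ to each of $(-\infty,-b)$ and $(b,\infty)$, and its restriction to $[-b,b]$ has a density bounded by $A$.
\end{assumption}

Thus the response can fall on either side of the range of $f_0$ at every input. For $v\in[-b,b]$, collect the partial moments of order zero and one in the vector
\[
H_P(x,v)=\int \big(\one\{y\le v\},\ y\one\{y\le v\},\ \one\{y>v\},\ y\one\{y>v\}\big)\,\mu_x(dy).
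\]

\begin{assumption}\label{a2}
For a given $\beta\ge1$ and every $v\in[-b,b]$, the coordinates of $H_P(\cdot,v)$ belong to $A\cH^\beta$.
\end{assumption}

Let $\cP^\beta$ be the class of distributions satisfying both assumptions. Section~\ref{s:ex} shows that it covers standard regression and classification models. We compare distributions by
\[
\Delta(P,Q)=\sup_{x\in\cX,\ |v|\le b}\|H_P(x,v)-H_Q(x,v)\|_\infty .
\]

\subsection{Properties of adversarial targets}

\begin{theorem}\label{t:basic}
Let $P,Q\in\cP^\beta$ and $\Lambda=4dA/\tau$. The following hold for every $\eps$ and $q$.
\begin{enumerate}
\item[(a)] There are $\Lambda$-Lipschitz functions $\uf_P\le\of_P$ with values in $[-b,b]$ such that $\Fs_P$ is the set of Borel functions $f$ with $\uf_P\le f\le\of_P$.
\item[(b)] Every $f\in\Fs_Q$ satisfies $\dist(f,\Fs_P)\le4\Delta(P,Q)/\tau$ and $\tE_P(f)\le32\Delta(P,Q)^2/\tau$.
\item[(c)] If $f$ is bounded and Borel and $t=\dist(f,\Fs_P)$, then $\tE_P(f)\gtrsim t^2\min\{t,\eps\}^d$.
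\end{enumerate}
\end{theorem}

By part (a), the H\"older model with $\alpha=1$ and radius $\Lambda$ is correctly specified. By part (c), at a fixed attack level, convergence of the adversarial excess risk forces uniform convergence to the set of targets. No regularity of the estimator is needed for this.

\subsection{Networks with norm constraints}
We use the class $\NN(W,L,K)$ of \citet{jiao} and \citet{liu}. It consists of the ReLU networks of width $W$ and depth $L$ whose hidden layers $x\mapsto(V_ix+v_i)_+$, $0\le i<L$, and linear output layer $V_L$ satisfy
\[
\|V_L\|\prod_{i<L}\max\{\|(V_i,v_i)\|,1\}\le K,
\]
where $\|\cdot\|$ is the $\ell_\infty$ operator norm.

\section{Misspecification and non-asymptotic error bounds}\label{s:main}

\subsection{The H\"older model is almost surely misspecified}
We hold the design and the noise mechanism fixed and vary only the regression function.

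\begin{assumption}\label{a3}
We have $\mu_x=p(x)\nu_{f_0(x)}$. Here $p$ is a positive Lipschitz density on $\cX$, and $\nu_a$, $|a|\le b$, is a probability kernel with mean $a$. The laws $\nu_a$ satisfy the bounds imposed on $\mu_x$ in Assumption~\ref{a1}, for some constants. Their four partial moments are Lipschitz in $a$, uniformly in $v\in[-b,b]$.
\end{assumption}

The main example is $\nu_a=N(a,\sigma^2)$. Let $g$ be any Lipschitz function with $\|g\|_\infty<b$. Let $\chi_1,\chi_2,\dots$ be smooth, nonnegative and not identically zero, and suppose that every nonempty open subset of $\cX$ contains the support of one of them. Scale them so that $\sum_j\|\chi_j\|_\infty\le b-\|g\|_\infty$ and $\sum_j\Lip(\chi_j)<\infty$. Put
\begin{equation}\label{e:prior}
f_0=g+\sum_{j\ge1}\theta_j\chi_j,\qquad \theta_1,\theta_2,\dots\ \text{independent and uniform on }[-1,1].
\end{equation}
By scaling the $\chi_j$ further, the perturbation can be made infinitely differentiable and arbitrarily small in any prescribed H\"older norm.

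\begin{theorem}\label{t:rough}
Fix $d$, $\eps$ and $q$. Under Assumption~\ref{a3}, with probability one over \eqref{e:prior}, either $\Fs_P$ consists of a single constant function or both of the following hold.
\begin{enumerate}
\item[(a)] No element of $\Fs_P$ belongs to $C^1(\cX)$.
\item[(b)] For every $\alpha>1$ and all $M\ge1$,
\[
\dist(M\cH^\alpha,\Fs_P)\asymp M^{-1/(\alpha-1)},\qquad
\inf_{f\in M\cH^\alpha}\tE_P(f)\gtrsim M^{-(d+2)/(\alpha-1)} .
\]
The constants may depend on $P,\eps,q,\alpha$, but not on $M$.
\end{enumerate}
\end{theorem}

The constant alternative is excluded whenever $\eps\Lip(f_0)<\sd(Y)-\sd(Y-f_0(X))$. Indeed, constants have risk at least $\sd(Y)^2$, while $\tR_P(f_0)^{1/2}\le\sd(Y-f_0(X))+\eps\Lip(f_0)$.

Every Lipschitz function is within $O(M^{-1/(\alpha-1)})$ of $M\cH^\alpha$. In terms of uniform approximation by H\"older balls, a typical target is therefore as rough as a Lipschitz function can be. An estimator confined to a fixed ball of order $\alpha>1$ is inconsistent, even if that ball contains $f_0$. This does not contradict the bounds of \citet{liu}, which are relative to a restricted benchmark. It shows that the minimizer over $\cH^\alpha$ is typically not an adversarial target.

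The proof identifies where smoothness is lost. The attack flattens the top of the target into a plateau. Raising $f_0$ inside the plateau lifts it strictly faster than its surroundings, so its edge retreats monotonically as its height increases. A monotone function has a finite derivative almost everywhere, and a finite speed of retreat forces a nonzero slope at the edge.

\subsection{Estimation at the smooth rate}
Theorem~\ref{t:basic}(b) suggests imposing smoothness on the distribution and leaving the predictor free. Let $(X_i,Y_i)$, $i\le n$, be an i.i.d.\ sample from $P\in\cP^\beta$, with $n\ge2$. Divide $\cX$ into cubes of side $h=1/\lceil(n/\log n)^{1/(2\beta+d)}\rceil$. Let $\{\psi_m\}$ be the orthonormal basis of piecewise polynomials of degree less than $\beta$ obtained by rescaling a fixed basis to each cube. Define
\[
\widetilde H(x,v)=\sum_m\psi_m(x)\,\frac1n\sum_{i=1}^n\psi_m(X_i)\big(\one\{Y_i\le v\},\,Y_i\one\{Y_i\le v\},\,\one\{Y_i>v\},\,Y_i\one\{Y_i>v\}\big).
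\]
The functions $H_Q$, $Q\in\cP^\beta$, are continuous on $\cX\times[-b,b]$, so $\cP^\beta$ contains a $\Delta$-dense sequence. Let $\widehat P$ be its first member that minimizes $\|H_Q-\widetilde H\|_\infty$ up to $1/n$. This step does not involve the attack. Since $\widehat P$ takes countably many values, any predictor chosen as a function of $\widehat P$ is a measurable estimator.

\begin{theorem}\label{t:upper}
For every $\beta\ge1$,
\[
\sup_{P\in\cP^\beta}\E\ \sup_{\eps,\,q}\ \sup_{f\in\Fs_{\widehat P}}\big\{\dist(f,\Fs_P)^2+\tE_P(f)\big\}\lesssim r_n^2 .
\]
\end{theorem}

The rate $r_n$ is that of \citet{stone} for estimating $f_0$ without an attack. The attack regularizes the target, so one might hope for a faster rate. For $\ell_\infty$ attacks this is impossible.

\begin{theorem}\label{t:lower}
Let $q=\infty$, $\beta\ge1$ and $\tau\le1/8$, and let $A$ be sufficiently large in terms of $d$ and $\beta$. There is $\eps_0=\eps_0(b,d)>0$ such that, for large $n$ and uniformly in $0<\eps\le\eps_0$,
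\[
\inf_{\widehat f}\sup_{P\in\cP^\beta}\E\dist(\widehat f,\Fs_P)\asymp r_n ,
\]
where the infimum is over all estimators.
\end{theorem}

The minimization in Theorem~\ref{t:upper} can be restricted to networks.

\begin{corollary}\label{c:net}
Let $\delta_n=n^{-2}\min\{n^{-1},\eps\}^d$, $L\ge4\lceil\log_2d\rceil+2$ and $W\ge K\ge\delta_n^{-(d+2)}$. Let $\widehat f_n$ minimize $\tR_{\widehat P}$ over $\NN(W,L,K)$ up to $\delta_n$. For large $n$,
\[
\sup_{P\in\cP^\beta}\E\big\{\dist(\widehat f_n,\Fs_P)^2+\tE_P(\widehat f_n)\big\}\lesssim r_n^2 .
\]
\end{corollary}

There is no upper restriction on $W$, $L$ or $K$, because the sample enters only through $\widehat P$.

\section{Examples}\label{s:ex}

\subsection{Regression}
Let $Y=f_0(X)+\eta$, where $\eta\sim N(0,\sigma^2)$ is independent of $X$ and $\sigma>0$. Suppose that $|f_0|\le b$, that $f_0$ and the design density $p$ lie in a fixed multiple of $\cH^\beta$, and that $p$ is bounded below by a fixed positive constant. Each coordinate of $H_P(x,v)$ has the form $p(x)\Psi(f_0(x),v)$ with $\Psi$ smooth. Hence Assumptions~\ref{a1}--\ref{a3} hold for suitable $\tau$ and $A$, and Theorems~\ref{t:basic}--\ref{t:upper} apply.

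The same is true if $b=1/4$ and $\eta$ is uniform on $[-3/4,3/4]$, in which case $\Psi$ is a polynomial. Here $|Y|\le1$, so the misspecification occurs within the bounded regression model of \citet{liu}.

\subsection{Classification}
For $Y\in\{-1,1\}$, write $p(x,y)=\mu_x(\{y\})$. Assumption~\ref{a2} says that the two functions $p(\cdot,\pm1)$ are $\beta$-smooth, and the laws $\nu_a(\{\pm1\})=(1\pm a)/2$ are allowed in Assumption~\ref{a3}. The following analytic example can be solved exactly.

\begin{proposition}\label{p:ex}
Let $q=\infty$, $\lambda=b/d$ and $p(x,y)\propto\exp\{\lambda y\sum_i(x_i-\frac12)\}$, so that $f_0(x)=\tanh\{\lambda\sum_i(x_i-\frac12)\}$. For $0<\eps\le\eps_0:=\lambda^{-1}\log\cosh(\lambda/4)$, let $a\in(\eps,1/4]$ solve $\cosh(\lambda a)=e^{\lambda\eps}$. Let $\Pi$ clip each coordinate to $[a,1-a]$. Then the unique adversarial target is $f_0\circ\Pi$.
\end{proposition}

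This target has a kink along each hyperplane $x_i=a$ and $x_i=1-a$, for every $\eps\le\eps_0$. The jump of its gradient does not vanish as $\eps\to0$.

\section{Related work}\label{s:rel}

The risk, the H\"older model and the network class are taken from \citet{liu}. \citet{py24,py25} determine minimax rates for losses that compare $f(x')$ with $f_0(x)$ rather than with $Y$. \citet{imaizumi} uses adversarial training with preprocessed responses to estimate $f_0$ uniformly. \citet{peng26} proves that ordinary adversarial training is biased for $f_0$ under large attacks, gives uniform bounds for estimating $f_0$ when $d=1$, and compares training methods under the prediction risk. We study the function towards which the bias points. Plug-in estimators of a robust optimum appear in \citet{xing} for linear models and in \citet{py24} for a loss whose optimum is explicit. We know of no earlier minimax rate for uniform estimation of the unrestricted target, and no earlier result on its typical lack of smoothness.

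More is known about population minimizers in classification. \citet{bungert} interpret the adversarial risk as a nonlocal total variation problem. They construct extremal solutions and, for Euclidean attacks, solutions with regular decision boundaries. \citet{frank} prove existence and duality for surrogate losses, and \citet{li} show that continuous predictors approach the optimal risk. \citet{morris} bound the Hausdorff distance between adversarial and Bayes classifiers. Our proof of Proposition~\ref{p:ex} uses the standard device from this duality theory of certifying a predictor by a least favorable attack.

Several ideas in the proofs come from the calculus of variations. Preservation of continuity and flat zones at extrema are known for total variation denoising \citep{caselles,jalalzai}, and comparing a minimizer with its translates is classical. That comparison usually relies on submodularity, which fails here: if the noise is Gaussian and $f$ takes both values $\pm b$, and no others, on every attack set, then $\tR_P(f\vee0)+\tR_P(f\wedge0)>\tR_P(f)+\tR_P(0)$. We use instead the soft-thresholded competitors from the theory of nonlinear Dirichlet forms \citep{cipriani}, together with a diagonal dominance property of the adversarial quadratic loss. Studying a free boundary along a monotone family of data is familiar from generic regularity in the obstacle problem \citep{figalli}. Here it yields generic irregularity.

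\section{Conclusions}\label{s:con}

Smooth data give Lipschitz adversarial targets, and almost never give nonconstant targets that are any smoother. The smoothness remains useful because the target depends stably on the distribution.

Several questions are left open. Assumption~\ref{a1} excludes noiseless responses and noise whose support is narrow compared with the range of $f_0$. The minimax lower bound uses $\ell_\infty$ attacks and two-valued responses, so faster rates may hold for Euclidean attacks or smaller models. We do not claim that the exponent of the risk gap in Theorem~\ref{t:rough}(b) or the network size in Corollary~\ref{c:net} is sharp. Finally, $\widehat P$ uses the constants of the class, and we have not addressed adaptation or computation.

\appendix

\section{Auxiliary lemmas}

\subsection{Attack sets and envelopes}
The set $B(x)$ is compact and convex, contains a cube of side $\eps/d$, and has $\ell_\infty$ diameter at most $2\eps$. Also $x'\in B(x)$ if and only if $x\in B(x')$.

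Define the folding map $\pi:\R^d\to\cX$ by $\pi(x)_i=\min_{k\in\mathbb Z}|x_i-2k|$. It is 1-Lipschitz in each coordinate and maps each unit lattice cube isometrically onto $\cX$. Hence
\begin{equation}\label{e:fold}
B(\pi(x))=\{\pi(x+e):\|e\|_q\le\eps\}.
\end{equation}
In particular, every point of $B(x')$ is within $\ell_\infty$ distance $\|x-x'\|_\infty$ of $B(x)$.

The envelopes of $f$ are $f^+(x)=\sup_{B(x)}f$ and $f^-(x)=\inf_{B(x)}f$. By \eqref{e:fold}, taking envelopes does not increase the Lipschitz constant.

For nonempty $S\subseteq\cX$, let $d_S$ be the $\ell_q$ distance to $S$. Then
\begin{equation}\label{e:null}
\{d_S<\eps\}\subseteq\{x:B(x)\cap S\ne\emptyset\}\subseteq\{d_S\le\eps\},\qquad \{d_S=\eps\}\text{ is Lebesgue null}.
\end{equation}
For the last claim, the gradient of a Lipschitz function vanishes almost everywhere on a level set, whereas $d_S$ decreases at unit speed towards a nearest point of $\overline S$. It follows that envelopes are Lebesgue measurable.

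Put $G_f(x,y)=\max\{f^+(x)-y,\ y-f^-(x)\}=\sup_{x'\in B(x)}|f(x')-y|$ and
\[
\Phi^P_x(u,l)=\int\max\{u-y,\ y-l\}^2\mu_x(dy).
\]
Then $\tR_P(f)=\int G_f^2\,dP=\int\Phi_x^P(f^+(x),f^-(x))\,dx$. For $l\le u$, enlarging the interval $[l,u]$ cannot decrease $\Phi_x^P(u,l)$. On bounded sets, $\Phi^P_x$ is Lipschitz uniformly in $x$, which justifies the differentiations under the integral below.

\subsection{Existence and comparison}
The lemmas in this subsection use only Assumption~\ref{a1}.

\begin{lemma}\label{l:exist}
The set $\Fs_P$ is nonempty, and its elements take values in $[-b,b]$. For bounded Borel $f,f'$,
\begin{equation}\label{e:par}
\int(G_f-G_{f'})^2dP\le2\tE_P(f)+2\tE_P(f').
\end{equation}
\end{lemma}

\begin{proof}
Clipping $f$ to $[-b,b]$ clips its envelopes $(u,l)$. We show that this strictly decreases $\Phi^P_x$ wherever $u>b$. If $l\le b$, the clipped interval lies in $[l,u]$, and the loss strictly decreases for every $y<-b$. If $l>b$, then $\Phi_x^P(u,l)\ge\Phi_x^P(l,l)>\Phi_x^P(b,b)$, because $f_0(x)\le b$. The case $l<-b$ is symmetric. If $|f(v)|>b$ at one point $v$, one of these cases occurs throughout $B(v)$, so clipping strictly decreases the risk.

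Inequality \eqref{e:par} follows from $G_{(f+f')/2}\le(G_f+G_{f'})/2$ and the parallelogram law. Take a minimizing sequence $f_k$ with values in $[-b,b]$. By \eqref{e:par}, along a subsequence $G_{f_k}$ converges in $L^2(P)$ and almost surely to some $G$. The function $f=\liminf_kf_k$, taken along this subsequence, satisfies $G_f\le G$ almost surely and is a minimizer.
\end{proof}

Let $\mathcal T=\{(u,l):-b\le l\le u\le b\}$ and $\rho=(A+\tau)/(A+2\tau)<1$.

\begin{lemma}\label{l:dom}
The function $\Phi=\Phi^P_x$ is differentiable at each point of $\mathcal T$. With $m=(u+l)/2$,
\begin{equation}\label{e:grad}
\partial_1\Phi=2\int_{y\le m}(u-y)\mu_x(dy),\qquad \partial_2\Phi=2\int_{y>m}(l-y)\mu_x(dy).
\end{equation}
Let $z,z'\in\mathcal T$, $w=z'-z$ and $\|w\|_\infty\le N$. Then $|\partial_i\Phi(z')-\partial_i\Phi(z)|\le4AN$ for $i=1,2$. If $|w_i|\ge\rho N$, then
\[
\sign(w_i)\{\partial_i\Phi(z')-\partial_i\Phi(z)\}\ge\tau N .
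\]
\end{lemma}

\begin{proof}
Since $\mu_x$ has no atom at $m$, dominated convergence gives \eqref{e:grad}. Let $k$ be the density of $\mu_x$ on $[-b,b]$. Along $z+tw$, $0\le t\le 1$, the two expressions in \eqref{e:grad} are Lipschitz in $t$. Their derivatives are almost everywhere
\[
2\mu_x(-\infty,m]\,w_1+\tfrac{u-l}2k(m)(w_1+w_2),\qquad 2\mu_x(m,\infty)\,w_2+\tfrac{u-l}2k(m)(w_1+w_2).
\]
Integration gives $\partial_i\Phi(z')-\partial_i\Phi(z)=a_iw_i+e(w_1+w_2)$, with $2\tau\le a_i\le2A$ and $0\le e\le A$. This proves the upper bound. If $|w_i|\ge\rho N$, then $\sign(w_i)(w_1+w_2)\ge-(1-\rho)N$. The signed difference is therefore at least $2\tau\rho N-A(1-\rho)N=\tau N$.
\end{proof}

Write $S_t(w)=\sign(w)(|w|-t)_+$ for soft thresholding.

\begin{lemma}\label{l:exch}
Let $f\in\Fs_P$ and $f'\in\Fs_Q$ have envelopes $z=(u,l)$ and $z'=(u',l')$, and put $N=\esssup_x\|z'(x)-z(x)\|_\infty$. Let $s$ be a continuous function on $[-b,b]^2$ such that
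\begin{enumerate}
\item[(i)] $a+s(a,a')$ and $a'-s(a,a')$ are nondecreasing in each argument;
\item[(ii)] $s(a,a')$ lies between $0$ and $S_{\rho N}(a'-a)$.
\end{enumerate}
Then $\bs=(s(u,u'),s(l,l'))$ satisfies
\begin{equation}\label{e:exch}
\tau N\int\|\bs\|_1\,dx\le\int\{\nabla\Phi_x^P(z')-\nabla\Phi_x^Q(z')\}\cdot\bs\,dx .
\end{equation}
In particular, $N\le4\Delta(P,Q)/\tau$.
\end{lemma}

\begin{proof}
For $0\le t\le1$, the function $a+ts(a,a')$ is nondecreasing in each argument. On $B(x)$, the competitor $f+ts(f,f')$ therefore lies between $l+ts(l,l')$ and $u+ts(u,u')$, evaluated at $x$. Optimality of $f$ gives $\int\Phi_x^P(z)\,dx\le\int\Phi_x^P(z+t\bs)\,dx$. Letting $t\downarrow0$, and arguing in the same way with $f'-ts(f,f')$, we get
\[
\int\nabla\Phi_x^P(z)\cdot\bs\,dx\ge0,\qquad \int\nabla\Phi_x^Q(z')\cdot\bs\,dx\le0 .
\]
By (ii) and Lemma~\ref{l:dom}, $\{\nabla\Phi_x^P(z')-\nabla\Phi_x^P(z)\}\cdot\bs\ge\tau N\|\bs\|_1$ almost everywhere. These three inequalities give \eqref{e:exch}.

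Now take $s(a,a')=S_{\rho N}(a'-a)$. It satisfies (i) because $S_{\rho N}$ is nondecreasing and 1-Lipschitz. If $N>0$, then $\int\|\bs\|_1dx>0$, since $\rho<1$. By \eqref{e:grad},
\begin{equation}\label{e:delta}
\|\nabla\Phi_x^P-\nabla\Phi_x^Q\|_\infty\le4\Delta(P,Q)\quad\text{on }\mathcal T .
\end{equation}
Hence \eqref{e:exch} gives $\tau N\le4\Delta(P,Q)$.
\end{proof}

These lemmas and their proofs remain valid on the torus $\R^d/(2\mathbb Z)^d$ with attack sets $\{x+e:\|e\|_q\le\eps\}$. They do not require $P$ to have total mass one.

\section{Proofs of theorems and corollaries}

\subsection{Proof of Theorem~\ref{t:basic}}
(a) Let $f\in\Fs_P$, and equip the torus with the measures $\mu_{\pi(x)}$. By \eqref{e:fold}, $f\circ\pi$ has envelopes $f^\pm\circ\pi$ and risk $2^d\tR_P(f)$. No predictor on the torus does better: on each of the $2^d$ unit cubes, restricting the attack to that cube gives a copy of the original problem.

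For $h\in\R^d$, the translate $f(\pi(\cdot+h))$ is then optimal for the measures $\mu_{\pi(x+h)}$. The discrepancy between the two families of measures is at most $dA\|h\|_\infty$. Lemma~\ref{l:exch} on the torus gives
\[
|f^\pm(\pi(x+h))-f^\pm(\pi(x))|\le\Lambda\|h\|_\infty\quad\text{for almost every }x .
\]
Thus the mollifications of $f^\pm\circ\pi$ are $\Lambda$-Lipschitz, and $f^+,f^-$ agree almost everywhere with $\Lambda$-Lipschitz functions $u,l$. By Lemma~\ref{l:exch} with $Q=P$, these functions are the same for all $f\in\Fs_P$.

Define $\of_P=u^-$ and $\uf_P=l^+$. For any $v$, we have $f(v)\le u(x)$ for almost every $x\in B(v)$, and by continuity for every $x\in B(v)$. So $f\le\of_P$, and likewise $f\ge\uf_P$. Conversely, if $\uf_P\le\phi\le\of_P$, then $l\le\phi^-\le\phi^+\le u$, so a Borel $\phi$ of this kind is a minimizer. This proves (a).

The envelopes of $\uf_P$ and $\of_P$ are continuous, so they equal $(u,l)$ everywhere. Since every target lies between these two functions,
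\begin{equation}\label{e:env}
f^+=u\ \text{ and }\ f^-=l\quad\text{everywhere, for every }f\in\Fs_P .
\end{equation}

(b) Let $z$ and $z'$ be the optimal envelopes for $P$ and $Q$, and write $\Delta=\Delta(P,Q)$. They differ by at most $4\Delta/\tau$. The same bound follows for $\of_P-\of_Q$ and $\uf_P-\uf_Q$. Clipping $f\in\Fs_Q$ to $[\uf_P,\of_P]$ proves the first claim. Optimality of $z'$ for $Q$ and \eqref{e:delta} give
\[
\tE_P(f)\le\int\{(\Phi_x^P-\Phi_x^Q)(z')-(\Phi_x^P-\Phi_x^Q)(z)\}\,dx\le2\cdot4\Delta\cdot4\Delta/\tau .
\]

(c) Suppose $t>0$. By (a), there is $v$ with $f(v)\ge\of_P(v)+t/2$ or $f(v)\le\uf_P(v)-t/2$. The cases are symmetric, so assume the first. Choose $x_0\in B(v)$ with $u(x_0)=\of_P(v)$, and put
\[
U=x_0+\min\{1,t/(8\Lambda\eps)\}\,(B(v)-x_0)\subseteq B(v).
\]
The volume of $U$ is $\gtrsim\min\{t,\eps\}^d$. For $x\in U$ we have $u(x)\le\of_P(v)+t/4$ and $f^+(x)\ge f(v)$. For $x\in U$ and $y<-b$, it follows that $G_f-G_{\of_P}\ge f^+(x)-u(x)\ge t/4$. Now use \eqref{e:par} with $f'=\of_P$ and the bound $\mu_x(-\infty,-b)\ge\tau$. \qed

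\subsection{Proof of Theorem~\ref{t:rough}}
The distributions generated by \eqref{e:prior} lie in $\cP^1$ with common constants. The discrepancy between two of them is bounded by a multiple of the uniform distance between their regression functions. By Lemma~\ref{l:exch}, the envelopes $(u,l)$ in \eqref{e:env} depend continuously, in the uniform norm, on $(\theta_j)\in[-1,1]^{\mathbb N}$.

Put $c=\max u$. If $l\equiv c$, the only target is the constant $c$. We show that otherwise, almost surely, there are $x_*\in\cX$ and $\kappa\in(0,1]$ such that
\begin{equation}\label{e:kink}
l(x_*)=c,\qquad \min_{x\in\cX:\ \|x-x_*\|_\infty\le h}l(x)\le c-\kappa h\quad\text{for all }0<h\le\kappa .
\end{equation}
For fixed $\kappa$, the existence of such an $x_*$ is a closed condition on $(u,l)$. Taking $\kappa=1,1/2,1/3,\dots$ shows that \eqref{e:kink} defines a Borel event.

\medskip\noindent\emph{Step 1: the set $\{l=c\}$ has nonempty interior.}
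Let $f=\of_P$, whose maximum is $c$. The competitor $\min\{f,c-t\}$ has envelopes $\min\{u,c-t\}$ and $\min\{l,c-t\}$. The right derivative of its risk at $t=0$ must be nonnegative, so
\[
\int_{\{u=c\}}\partial_1\Phi_x^P(u,l)\,dx+\int_{\{l=c\}}\partial_2\Phi_x^P(u,l)\,dx\le0 .
\]
The first integrand is positive by \eqref{e:grad}, and $\{u=c\}$ contains the attack set of a maximizer of $f$. Hence $\{l=c\}$ has positive measure. If $S=\{f<c\}$ is empty, there is nothing more to prove. Otherwise $\{l=c\}=\{x:B(x)\cap S=\emptyset\}$. By \eqref{e:null}, this set contains the relatively open set $\{d_S>\eps\}$ and differs from it by a null set.

\medskip
Consequently, if $l\not\equiv c$, there are an index $j$ and a rational point $x_1\in\cX$ such that
\begin{equation}\label{e:slice}
l=c\ \text{ on }D:=\operatorname{supp}\chi_j,\qquad l(x_1)<c .
\end{equation}
There are countably many pairs $(j,x_1)$. Fix one, and fix all coefficients except $\theta=\theta_j$. Let $\Theta\subseteq[-1,1]$ be the $\sigma$-compact set of $\theta$ for which \eqref{e:slice} holds. By Fubini's theorem, it suffices to prove \eqref{e:kink} for almost every $\theta\in\Theta$.

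\medskip\noindent\emph{Step 2: the plateau rises faster than its surroundings.}
Take $\theta,\theta'\in\Theta$, with envelopes $z=(u,l)$, $z'=(u',l')$ and heights $c\le c'$. Let $N=\max_x\|z'(x)-z(x)\|_\infty$. We claim that
\begin{equation}\label{e:rise}
N\le c'-c,\qquad\text{and}\qquad l'(x)\le l(x)+\rho(c'-c)\ \text{ whenever }l(x)<c .
\end{equation}
We may assume $N>0$. Apply Lemma~\ref{l:exch} with
\[
s(a,a')=\min\{S_{\rho N}(a'-a),\ (c-a)_+\}.
\]
Condition (ii) is clear. Condition (i) holds because
\[
a+s=\min\{a+S_{\rho N}(a'-a),\ \max(a,c)\},\qquad a'-s=\max\{a'-S_{\rho N}(a'-a),\ a'-(c-a)_+\}.
\]
Outside $D$, the two distributions have the same measures $\mu_x$. On $D$ we have $z=(c,c)$ and $z'=(c',c')$, so $\bs=0$. The right side of \eqref{e:exch} thus vanishes. Hence $\bs=0$ almost everywhere, and by continuity everywhere.

It follows that, at each $x$ and for $i=1,2$, we have $z_i'-z_i\ge-\rho N$. Moreover $z'_i-z_i\le\rho N$ unless $z_i=c$, in which case $z_i'-z_i\le c'-c$. Therefore $N\le\max\{\rho N,c'-c\}$. Both parts of \eqref{e:rise} follow.

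\medskip\noindent\emph{Step 3: the height determines the coefficient.}
Adding a constant to a target cannot reduce the risk, so
\[
\int(\partial_1\Phi_x^P+\partial_2\Phi_x^P)(z(x))\,dx=0 .
\]
On $D$, the integrand equals $2p(x)(c-f_0(x))$. Outside $D$, the integrands for $\theta$ and $\theta'$ differ by at most $8AN$, by Lemma~\ref{l:dom}. Subtracting the two identities and using \eqref{e:rise}, we obtain
\[
2|\theta-\theta'|\int\chi_jp\,dx\le(8A+2)|c-c'| .
\]
So $\theta$ is a Lipschitz function of $c$ on the $\sigma$-compact set $\mathcal C$ of heights attained on $\Theta$. Lipschitz functions map null sets to null sets. It therefore suffices to prove \eqref{e:kink} for almost every $c\in\mathcal C$.

\medskip\noindent\emph{Step 4: the edge of the plateau.}
Fix $x_0\in D$ and put $x(t)=x_0+t(x_1-x_0)$ for $t\in[0,1]$. Let $l_c$ be the lower envelope at height $c\in\mathcal C$, and let $e(c)$ be the largest $t$ with $l_c(x(t))=c$. By \eqref{e:slice}, $e(c)$ exists and is less than one. For $c<c'$ in $\mathcal C$, \eqref{e:rise} gives
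\begin{equation}\label{e:edge}
l_{c'}(x(t))\le c'-(1-\rho)(c'-c)
\end{equation}
for $t>e(c)$, and by continuity for $t=e(c)$. In particular, $e(c')<e(c)$.

Extend $e$ to a nonincreasing function on $\R$. Almost every $c'\in\mathcal C$ is a density point of $\mathcal C$ at which this extension has a finite derivative. For such a $c'$, there is $R\ge1$ with $e(c)-e(c')\le R(c'-c)$ for all $c<c'$ close to $c'$. By density, for every small $h$ there is $c\in\mathcal C$ with $h/(2R)\le c'-c\le h/R$. The point $x(e(c))$ is then within $\ell_\infty$ distance $h$ of $x_*=x(e(c'))$, and \eqref{e:edge} gives
\[
l_{c'}(x(e(c)))\le c'-(1-\rho)h/(2R).
\]
This proves \eqref{e:kink} at height $c'$.

\medskip\noindent\emph{Step 5: consequences of \eqref{e:kink}.}
By \eqref{e:env}, every target $f$ equals $c$ on $B(x_*)$. For each $h\le\kappa$, \eqref{e:kink} and \eqref{e:fold} give points $v_h\in\cX$ and $v_h'\in B(x_*)$ such that
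\[
\|v_h-v_h'\|_\infty\le h,\qquad f(v_h)\le\of_P(v_h)\le c-\kappa h .
\]
If $f$ were in $C^1(\cX)$, its gradient would vanish on the convex body $B(x_*)$. Uniform continuity of the gradient would give $f(v_h)=c-o(h)$, a contradiction. This proves (a).

Let $\phi\in M\cH^\alpha$, let $f$ be a target, and put $t=\|\phi-f\|_\infty$. Let $J$ be the Taylor polynomial of $\phi-c$ at $v_h'$, of degree $\lceil\alpha\rceil-1$. Its remainder is $O(Mh^\alpha)$ within distance $h$ of $v_h'$. The set $v_h'+h(B(x_*)-v_h')$ lies in $B(x_*)$, is within distance $h$ of $v_h'$, and contains a cube of side $h\eps/d$. On this cube, $|J|\le t+O(Mh^\alpha)$. Rescaling by $h$ and using the equivalence of norms on polynomials of bounded degree, we get $|J(v_h)|=O(t+Mh^\alpha)$. Hence
\[
\kappa h\le C(t+Mh^\alpha),\qquad C=C(d,\alpha,\eps).
\]
Take $h=\kappa_1M^{-1/(\alpha-1)}$, where $0<\kappa_1\le\kappa$ and $C\kappa_1^{\alpha-1}\le\kappa/2$. This gives $t\gtrsim M^{-1/(\alpha-1)}$. Theorem~\ref{t:basic}(c) then gives the bound on the excess risk.

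For the upper bound on the distance, extend $\of_P$ to a bounded Lipschitz function on $\R^d$ and mollify it at scale $h\le1$. The error is $O(h)$ and the H\"older norm of order $\alpha$ is $O(h^{1-\alpha})$. Take $h$ to be a suitable multiple of $M^{-1/(\alpha-1)}$ when $M$ is large, and use the zero function otherwise. \qed

\subsection{Proof of Theorem~\ref{t:upper}}
By construction, $\Delta(\widehat P,P)\le2\|\widetilde H-H_P\|_\infty+1/n$. The constants in Theorem~\ref{t:basic}(b) do not involve $\eps$ or $q$. It therefore suffices to show that $\E\|\widetilde H-H_P\|_\infty^2\lesssim r_n^2$.

The mean of $\widetilde H(\cdot,v)$ is the $L^2$ projection of $H_P(\cdot,v)$ onto the piecewise polynomials. This projection is bounded in the supremum norm, uniformly in $h$, and reproduces Taylor polynomials on each cell. So the bias is $O(h^\beta)$.

At each $x$, a bounded number of the $\psi_m$ are nonzero, and $|\psi_m|\lesssim h^{-d/2}$. The stochastic error is therefore bounded by a constant times the largest deviation between the sample mean and the mean of the variables
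\[
\xi(v)=\big(\pm h^{-d/2}\psi_m(X)Y^k\big)_+\one\{Y\le v\},\qquad k\in\{0,1\},\quad |v|\le b,
\]
and of their counterparts with $\one\{Y>v\}$. Each $\xi(v)$ is monotone in $v$. By Assumption~\ref{a1}, its mean is Lipschitz in $v$ with a bounded constant. We may thus restrict $v$ to a grid of mesh at most $1/n$ containing $\pm b$, at a cost of $O(1/n)$. This leaves $O(n^2)$ variables.

The exponential moment bound gives $\E\,\xi(v)^j\le j!\,C^jh^{-d(j-1)}$ for $j\ge2$. By Bernstein's inequality, each deviation exceeds $C'\{\sqrt{t/(nh^d)}+t/(nh^d)\}$ with probability at most $2e^{-t}$. A union bound and integration over $t$ yield
\[
\E\|\widetilde H-H_P\|_\infty^2\lesssim h^{2\beta}+\frac{\log n}{nh^d}+\Big(\frac{\log n}{nh^d}\Big)^2+n^{-2}\lesssim r_n^2 .
\]
This proves the theorem. \qed

\subsection{Proof of Corollary~\ref{c:net}}
We use Theorem~3.2 of \citet{jiao}, in the form quoted by \citet{liu}, with smoothness one. Put $\gamma=\lceil\log_2d\rceil$. There is $C_0>0$ such that, if $L\ge4\gamma+2$ and $W\ge C_0(K/\log^\gamma K)^{(2d+1)/(2d+2)}$, every element of $\cH^1$ is within $O((K/\log^\gamma K)^{-1/(d+1)})$ of $\NN(W,L,K)$.

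Apply this to $\of_{\widehat P}/\Lambda\in\cH^1$ with budget $K/\Lambda$, and multiply the output layer by $\Lambda$. For large $n$, we obtain a network within $O(K^{-1/(d+2)})=O(\delta_n)$ of $\of_{\widehat P}$. The risk is Lipschitz in the supremum norm on bounded sets of predictors, so $\tE_{\widehat P}(\widehat f_n)\lesssim\delta_n$. Theorem~\ref{t:basic}(c), applied to $\widehat P$, gives $\dist(\widehat f_n,\Fs_{\widehat P})\lesssim1/n$. Since $1/n\lesssim r_n^2$, the result follows from Theorem~\ref{t:upper} and the same Lipschitz property of $\tR_P$. \qed

\subsection{Proof of Proposition~\ref{p:ex}}
Given $Y=y$, the coordinates of $X$ are independent with density proportional to $e^{\lambda y(t-1/2)}$. The normalizing constant does not depend on $y$, and the labels are equally likely. We define an attack $T$ that acts on each coordinate $t$ separately.

If $t-y\eps\in(a,1-a)$, move $t$ to $t-y\eps$. At an image point $t'$, the likelihood ratio of label $1$ to label $-1$ is $e^{2\lambda(t'-1/2)}$.

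If $t-y\eps\ge1-a$, write $t=1-a+\xi_y$, so that $\xi_1\in[\eps,a]$ and $\xi_{-1}\in[-\eps,a]$. Since $\cosh(\lambda a)=e^{\lambda\eps}$, the equation
\[
e^{\lambda\xi_1}+e^{-\lambda\xi_{-1}}=2e^{\lambda\eps}
\]
defines an increasing bijection between these two intervals. It carries $e^{\lambda\xi_1}d\xi_1$ to $e^{-\lambda\xi_{-1}}d\xi_{-1}$. The inequality between arithmetic and geometric means gives $\xi_1-\xi_{-1}\le2\eps$, and $\cosh(\lambda\xi_1)\le e^{\lambda\eps}$ gives $\xi_{-1}\le\xi_1$. Move both points of each matched pair to their midpoint. Each moves by at most $\eps$, and the midpoints fill $[1-a,1]$. The likelihood ratio there is the constant $e^{2\lambda(1/2-a)}$. The case $t-y\eps\le a$ is defined by the symmetry $(t,y)\mapsto(1-t,-y)$.

Put $X'=T(X,Y)\in B(X)$. Multiplying the likelihood ratios shows that $\E[Y\mid X']=f^\circ(X')$, where $f^\circ=f_0\circ\Pi$. The law of $X'$ has full support in $\cX$, and $\Pi(X')=\Pi(X-Y\eps\one)$, where $\one=(1,\dots,1)$. The last identity shows that $T$ is a worst-case attack against every predictor $F\circ\Pi$ for which $F$ is nondecreasing in each coordinate and $|F|\le1$. Hence, for every $f$,
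\begin{equation}\label{e:cert}
\tR_P(f)\ge\E(f(X')-Y)^2=\tR_P(f^\circ)+\E(f(X')-f^\circ(X'))^2 .
\end{equation}
So $f^\circ$ is a target and is the only continuous one. By Theorem~\ref{t:basic}(a), it is the only target. \qed

\subsection{Proof of Theorem~\ref{t:lower}}
The upper bound follows from Theorem~\ref{t:upper}. For the lower bound, let $P_0$, $\eps_0$ and $T$ be as in Proposition~\ref{p:ex} and its proof. The density satisfies $p(x,y)\ge1/(2e)>1/8$, and $|f_0|\le b/2$.

Fix a smooth function $\psi$ supported in $(-1,1)^d$, with $\psi(0)=1$ and $\int\psi=0$. Put $h=(\log n/n)^{1/(2\beta+d)}$, and take $n$ large enough that $h<1/12$. Choose $m\asymp h^{-d}$ points $v_j\in[1/3,2/3]^d$ at mutual $\ell_\infty$ distance at least $2h$. For a small constant $\omega>0$, let $\zeta_j(x)=\omega h^\beta\psi((x-v_j)/h)$ and define $P_j$ by
\[
p_j(x,1)=p(x,1)+\zeta_j(x-\eps\one),\qquad p_j(x,-1)=p(x,-1).
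\]
For small $\omega$ and large $A$, all of $P_0,\dots,P_m$ belong to $\cP^\beta$.

The support of $\zeta_j$ lies in $(a,1-a)^d$, and $T(\cdot,1)$ translates the added term by $-\eps\one$. Under $P_j$ we therefore have $\E[Y\mid X']=f_j^\circ(X')$, where
\[
\operatorname{artanh}f_j^\circ(x)=\operatorname{artanh}f^\circ(x)+\frac12\log\Big\{1+\frac{\zeta_j(x)}{p(x+\eps\one,1)}\Big\}.
\]
The last term is understood to be zero outside the support of $\zeta_j$. Its partial derivatives are $O(\omega h^{\beta-1})$, while those of the first term equal $\lambda$ on $(a,1-a)^d$. Since $\beta\ge1$, for small $\omega$ the function $f_j^\circ$ is again a coordinatewise nondecreasing function of $\Pi(x)$. The argument in \eqref{e:cert} shows that it is the unique target of $P_j$.

Evaluation at the points $v_j$ shows that the $m+1$ targets are separated by $\gtrsim\omega h^\beta=\omega r_n$ in the supremum norm. Also
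\[
\mathrm{KL}(P_j^{\otimes n}\,\|\,P_0^{\otimes n})\le n\chi^2(P_j\,\|\,P_0)\lesssim n\omega^2h^{2\beta+d}=\omega^2\log n .
\]
For small $\omega$, this is at most $(\log m)/10$. Under this condition on the divergences, the form of Fano's inequality in \citet[Theorem~2.5]{tsybakov} states that, for every estimator, some $P_j$ gives probability bounded away from zero to an error of at least half the separation. None of the constants depends on $\eps\le\eps_0$. \qed

\end{document}
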